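\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Gd}{\mathrm{G}_{\rm drift}}
\newcommand{\Gc}{\mathrm{G}_{\rm contr}}
\newcommand{\Dd}{\mathcal{G}_{\rm drift}}
\newcommand{\Dc}{\mathcal{G}_{\rm contr}}
\newcommand{\so}{\mathfrak{so}}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\bf Strong Structural Controllability of Bilinear Systems\\
over $\SO(n)$ Is $\forall\R$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

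\begin{document}
\maketitle

\begin{abstract}
Consider a bilinear system over $\SO(n)$, $n\ge3$, whose controls are one or more coordinate rotations. Wang, Li, Li, Petersen and Shi showed that it is controllable for every weighting of its drift graph if the union of the drift and controlled graphs is connected and every component of the controlled graph has at least three nodes. We study how far the size condition can be relaxed. Connectivity remains a valid test exactly when the controlled graph has at most one isolated node and is not a perfect matching, and there is a polynomial-time test for any fixed number of isolated nodes. In general, however, deciding controllability for every weighting is complete for the universal theory of the reals. This holds for drift graphs of degree at most five, along any efficiently constructible sequence of controlled graphs with $n^{\Omega(1)}$ isolated and $n^{\Omega(1)}$ non-isolated nodes. We also construct pairs of graphs that admit uncontrollable drifts, but only with weights that differ by a factor $2^{2^{\Omega(n)}}$. Over $\SL(n)$ and $\GL^+(n)$, deciding accessibility for every weighting is again $\forall\R$-complete, and accessibility can hold for all rational weights yet fail for some real ones.
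\end{abstract}

\section{Introduction}
For a bilinear system on a Lie group, accessibility is decided by the Lie algebra that the drift and controlled terms generate, and on a compact group so is controllability \cite{JS,Elliott}. This test needs the numerical entries of the drift. A network model often specifies only which entries are nonzero, and one then wants a guarantee that holds for all their values.

For linear systems such a guarantee is called strong structural controllability \cite{MY}. It has exact graph characterizations through zero forcing, and these can be checked in polynomial time \cite{MZC,TD,Jia}. Sufficient conditions of the same kind are known for networks with dependent weights \cite{colored} and for quantum networks \cite{Burgarth}. Choosing a smallest set of inputs is NP-hard \cite{TD}, but for a zero pattern with independent entries, verifying a given set is easy.

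For bilinear systems, graph conditions were first developed mainly in the driftless case \cite{TBG,ZL,CZL}. Wang, Li, Li, Petersen and Shi \cite{Wang} treated drifted systems over $\SO(n)$, $\SL(n)$ and $\GL^+(n)$ by means of a drift graph and a controlled graph. Over $\SO(n)$ they proved that connectivity of the union graph is equivalent to controllability, whatever the weights, if every component of the controlled graph has at least three nodes. They proved similar results for accessibility over the other two groups. Their examples show that connectivity can fail as a test outside these hypotheses, which leaves room for a finer graph criterion in the manner of zero forcing. Later work \cite{Wang2,DA} concerns the weaker requirement that \emph{some} weighting be controllable. We know of no earlier complexity lower bound for the requirement that \emph{every} weighting of these systems be controllable.

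In this paper we show that no efficient criterion of this kind exists unless ${\rm P}={\rm NP}$, and we locate the obstruction. Over $\SO(n)$, components with two nodes, and any fixed number of isolated nodes, can be handled in polynomial time. When the controlled graph has polynomially many isolated nodes and polynomially many other nodes, the problem is $\forall\R$-complete, regardless of how the controlled edges are arranged. The reduction stores real numbers in the phases of an eigenvector of the drift. Skew-symmetry turns the eigenvector equation into a conserved flow, and this flow compares ratios of the stored numbers. The same construction gives an unconditional, doubly exponential lower bound on the weights of an uncontrollable drift. It also shows that strong structural controllability of \emph{linear} networks becomes $\forall\R$-complete when the state matrix is required to be skew-symmetric. A separate and simpler reduction covers $\SL(n)$ and $\GL^+(n)$.

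Section~\ref{sec:pre} collects the known results that we use. Section~\ref{sec:so} treats $\SO(n)$, Section~\ref{sec:sl} treats $\SL(n)$ and $\GL^+(n)$, and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Bilinear Control Systems on Lie Groups}
Let $\mathbf G$ be a connected matrix Lie group with Lie algebra $\mathfrak g$, and let $A,Y_1,\dots,Y_m\in\mathfrak g$. Consider
\begin{equation}\label{sys}
\dot X(t)=\Big(A+\sum_{k=1}^m u_k(t)Y_k\Big)X(t),\qquad X(0)=I,
\end{equation}
with piecewise constant controls $u_k(t)\in\R$. Write $\mathcal R$ for the set of states reached at nonnegative times, and $\mathfrak l$ for the Lie algebra generated by $A,Y_1,\dots,Y_m$. The system is \emph{accessible} if $\mathcal R$ has nonempty interior in $\mathbf G$, and \emph{controllable} if $\mathcal R=\mathbf G$. Its \emph{Lie saturate} is
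\[
{\rm LS}=\{Y\in\mathfrak l:\ e^{tY}\in\overline{\mathcal R}\text{ for all }t\ge0\}.
\]

\begin{theorem}[\cite{JS,JK,Sachkov}]\label{basic}
$(i)$ The system \eqref{sys} is accessible if and only if $\mathfrak l=\mathfrak g$. For compact $\mathbf G$ this is also equivalent to controllability.

$(ii)$ ${\rm LS}$ is a closed convex cone containing $A$ and all $\pm Y_k$. The set $\mathfrak e={\rm LS}\cap(-{\rm LS})$ is a Lie subalgebra, and $e^{Y}{\rm LS}\,e^{-Y}\subseteq{\rm LS}$ for $Y\in\mathfrak e$. The system is controllable if and only if ${\rm LS}=\mathfrak g$.
\end{theorem}

We write $\mathrm V=\{1,\dots,n\}$, $E_{ij}=e_ie_j^\top$ and $B_{ij}=E_{ij}-E_{ji}$. For $T\subseteq\mathrm V$, $\R^T$ is the span of the $e_j$ with $j\in T$. The imaginary unit is $\ii$.

\subsection{Complexity over the Reals}
The class $\exists\R$ consists of the problems with a polynomial-time many-one reduction to the solvability over $\R$ of polynomial equations and inequalities with integer coefficients. Their complements form $\forall\R$. It is known that ${\rm NP}\subseteq\exists\R\subseteq{\rm PSPACE}$; see \cite{Matousek}. For matroid terminology we refer to \cite{Oxley}.

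\begin{theorem}\label{known}
$(i)$ {\rm(\cite{Mnev,Shor}; see \cite[Section 4]{Matousek})} The following problem, simple stretchability, is $\exists\R$-complete. For each $j\le N$ one is given an ordering of $\{1,\dots,N\}\setminus\{j\}$. The question is whether there are $N$ nonvertical lines, numbered by strictly increasing slope, such that line $j$ meets the others at distinct points, in the given order from left to right.

$(ii)$ {\rm(\cite{KMM})} Deciding whether a rank-three matroid, given by its bases, is representable over $\R$ is $\exists\R$-complete.

$(iii)$ {\rm(\cite{Renegar,BPR})} For a polynomial of degree four in $k$ variables with $b$-bit integer coefficients, the existence of a real zero is decidable in time $b^{O(1)}2^{O(k)}$. If there is a real zero, then there is one of norm at most $2^{b\,2^{O(k)}}$.
\end{theorem}

\section{Controllability over $\SO(n)$}\label{sec:so}
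Throughout this section $n\ge3$ and $m\ge1$. The system is
\begin{equation}\label{so}
\dot X(t)=\Big(A+\sum_{k=1}^m u_k(t)B_{i_kj_k}\Big)X(t),\qquad A\in\so(n).
\end{equation}
As in \cite{Wang}, the controlled graph $\Gc$ on $\mathrm V$ has the edges $\{i_k,j_k\}$, and the drift graph $\Gd$ has the edges $\{i,j\}$ with $A_{ij}\neq0$. Let $S$ be the set of isolated nodes of $\Gc$, and let $C=\mathrm V\setminus S$.

\begin{definition}
Given a pair $(\Gd,\Gc)$, a matrix $A\in\so(n)$ is admissible if its drift graph is $\Gd$. The pair is strongly structurally controllable (SSC) if \eqref{so} is controllable for every admissible $A$.
\end{definition}

By Theorem 2 of \cite{Wang}, if every component of $\Gc$ has at least three nodes, then the pair is SSC exactly when $\Gd\cup\Gc$ is connected. Connectivity is necessary for every $\Gc$.

\subsection{Main Results}
We begin with the range in which that theorem can be improved.

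\begin{proposition}\label{few}
$(i)$ Fix $\Gc$. The pair is SSC for every $\Gd$ with $\Gd\cup\Gc$ connected if and only if $|S|\le1$ and $\Gc$ is not a perfect matching.

$(ii)$ For each fixed $s$, the SSC property of pairs with $|S|\le s$ is decidable in polynomial time.
\end{proposition}

The hypothesis in \cite{Wang} concerns $\Gc$ alone. Our main result rules out efficient criteria under any such hypothesis that allows both $S$ and $C$ to be large, in the following sense.

\begin{theorem}\label{hard}
Deciding whether a pair $(\Gd,\Gc)$ is SSC is $\forall\R$-complete.

Moreover, let $\mathrm H_1,\mathrm H_2,\dots$ be any graphs such that $\mathrm H_k$ can be constructed in time polynomial in $k$ and has at least $k$ isolated and at least $k$ non-isolated nodes. The problem remains $\forall\R$-hard when $\Gc$ belongs to this sequence, $\Gd$ has maximum degree at most five, and $\Gd\cup\Gc$ is connected.
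\end{theorem}

\begin{remark}
Unless ${\rm NP}=\exists\R$, failure of the SSC property cannot always be certified by an obstruction, such as a cut or a stalled forcing process, that has polynomial size and can be checked in polynomial time. Unless ${\rm NP}={\rm coNP}$, the property itself has no such certificates. Each hard instance that we construct is controllable for some admissible drift, so the difficulty lies entirely in the word ``every''.
\end{remark}

\begin{corollary}\label{linear}
Given a graph of maximum degree at most five and a node set $C$, it is $\forall\R$-complete to decide whether $\dot x=Ax+\sum_{j\in C}u_je_j$ is controllable for every real skew-symmetric $A$ with that graph.
\end{corollary}

The next lower bound needs no complexity assumption. Let $\kappa(A)$ be the largest ratio $|A_{ij}/A_{kl}|$ of two nonzero entries of $A$, with $\kappa(0)=1$.

\begin{theorem}\label{spread}
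Let $r\ge1$, and let $\Gc$ be any graph with $|S|\ge58(r+1)$ and $|C|\ge34(r+1)$. There is a graph $\Gd$ of maximum degree at most five such that the pair is not SSC, although \eqref{so} is controllable for every admissible $A$ with $\kappa(A)\le2^{2^{r-1}}$.
\end{theorem}

On a natural class of pairs, both lower bounds have the right order.

\begin{corollary}\label{tight}
Consider the pairs on $n$ nodes in which $\Gd$ has maximum degree at most five and $\Gc$ is a path on at least three nodes together with isolated nodes.

$(i)$ Among such pairs that are not SSC, the largest value of $\inf\kappa(A)$, taken over the uncontrollable admissible drifts, is $2^{2^{\Theta(n)}}$.

$(ii)$ The SSC property of such pairs is decidable in time $2^{O(n)}$. Under the exponential time hypothesis it is not decidable in time $2^{o(n)}$.
\end{corollary}

\subsection{Examples}
\noindent{\bf Example 1.} Let $\Gc$ have the edges $\{1,2\}$ and $\{2,3\}$. By Lemma~\ref{pbh} in the appendix, \eqref{so} is uncontrollable exactly when $A$ has an eigenvector $x$ with $x_1=x_2=x_3=0$.

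Let $n=5$ and let $\Gd$ be the triangle on $3,4,5$. Rows $4$ and $5$ of the eigenvector equation give $x_5=\pm\ii x_4$, while row $3$ makes $x_5$ a real multiple of $x_4$. Hence the pair is SSC, although zero forcing from $\{1,2,3\}$ makes no progress. The reason is a conflict between phases.

Now let $n=6$ and $A=aB_{45}+bB_{56}+cB_{34}+dB_{36}$ with $abcd\ne0$. In an eigenvector of the block on $\{4,5,6\}$, the pair $(x_4,x_6)$ is proportional to $(b,a)$ for the eigenvalue $0$, and to $(a,-b)$ otherwise. So the system is uncontrollable exactly when $(bc+ad)(ac-bd)=0$.

\medskip
\noindent{\bf Example 2.} Take $r=10$ in Theorem~\ref{spread}, with $\Gc$ a path on $374$ nodes together with $638$ isolated nodes. The resulting system over $\SO(1012)$ is controllable whenever all drift weights have absolute value between $1$ and $2^{512}$. It is uncontrollable for some other nonzero weights.

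\section{Controllability and Accessibility over $\SL(n)$ and $\GL^+(n)$}\label{sec:sl}
We now consider
\begin{equation}\label{sl}
\dot X(t)=\Big(A+\sum_{k=1}^m u_k(t)E_{i_kj_k}\Big)X(t).
\end{equation}
The digraph $\Dc$ has the arcs $(i_k,j_k)$, and $\Dd$ has the arcs $(i,j)$ with $A_{ij}\ne0$. We keep the conventions of \cite{Wang}. Over $\GL^+(n)$ both digraphs may have self-loops. Over $\SL(n)$ they have none, and the diagonal of an admissible drift is arbitrary subject to ${\rm tr}A=0$. The SSC property is defined as before. A pair is \emph{strongly structurally accessible} (SSA) if \eqref{sl} is accessible for every admissible drift.

\subsection{Main Results}
Theorems 3 and 4 of \cite{Wang} assume that the weak components of $\Dc$ are strongly connected, that each has at least two nodes, and that one has at least three. We use two types of controlled digraph:
\begin{itemize}
\item[(a)] two disjoint directed cycles of length at least three, together with isolated nodes;
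\item[(b)] a weakly connected digraph on at least three nodes.
\end{itemize}
Over $\GL^+(n)$ we add one self-loop. Type (a) gives up only the two-node requirement, and type (b) gives up only strong connectivity.

\begin{theorem}\label{matroid}
Fix one of the two groups and one of the two types. Let $\mathcal M$ be a rank-three matroid with an element that is neither a loop nor a coloop. One can construct in polynomial time a pair $(\Dd,\Dc)$ of that type, with strongly connected union, such that for every subfield $F\subseteq\R$ the following are equivalent:

$(i)$ $\mathcal M$ is representable over $F$;

$(ii)$ \eqref{sl} is not accessible for some admissible drift with entries in $F$;

$(iii)$ \eqref{sl} is not controllable for some admissible drift with entries in $F$.

\noindent Consequently, deciding the SSA property is $\forall\R$-complete, and deciding the SSC property is $\forall\R$-hard, already for pairs of that type.
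\end{theorem}

\subsection{Examples}
\noindent{\bf Example 3.} The matroid of the nine-point configuration of Perles is representable over $\mathbb Q(\sqrt5)$ but not over $\mathbb Q$ \cite{Ziegler}. Theorem~\ref{matroid} turns it into a pair of digraphs for which \eqref{sl} is controllable for every rational admissible drift, but is not even accessible for some admissible drift with entries in $\mathbb Q(\sqrt5)$.

\section{Conclusions}\label{sec:conc}
Over $\SO(n)$, the connectivity test of \cite{Wang} extends to exactly the controlled graphs of Proposition~\ref{few}$(i)$, and a polynomial-time test exists for any fixed number of isolated nodes. With polynomially many isolated and non-isolated nodes, deciding controllability for every weighting is as hard as deciding unsolvability of real polynomial systems. Over $\SL(n)$ and $\GL^+(n)$ the same hardness appears when either of two hypotheses of \cite{Wang} is removed. Our reductions use a growing number of controls. They do not settle the complexity for a fixed number of controlled edges and an unbounded number of isolated nodes.

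\section*{Appendix}
\subsection*{A. Proof of Proposition \ref{few}}
We first describe the symmetries that obstruct controllability. Tests by commutants are standard in quantum control \cite{ZS}. The Lie-algebraic step below is a special case of a theorem of Kostant \cite[Chapter 1]{Katz}, and we include a direct proof. A \emph{complex structure} means a real matrix $J$ with $J^\top=-J$ and $J^2=-I$.

\begin{lemma}\label{sym}
The system \eqref{so} is uncontrollable if and only if some orthogonal projection $P\ne0,I$ or some complex structure $J$ commutes with $A$ and with all $B_{i_kj_k}$. Such a matrix preserves $\R^C$ and $\R^S$. For each edge $\{i,j\}$ of $\Gc$, $P$ is zero or the identity on $\R^{\{i,j\}}$, and $Je_i=\pm e_j$.
\end{lemma}

\begin{proof}
Since $n\ge3$, only scalars commute with all of $\so(n)$. So the existence of $P$ or $J$ implies uncontrollability. A matrix commuting with $B_{ij}$ commutes with $B_{ij}^2=-E_{ii}-E_{jj}$. It therefore preserves $\R^{\{i,j\}}$, where it acts as a combination of the identity and $B_{ij}$. Together with $P^\top=P$ and $J^\top=-J$, this gives the last two assertions.

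Suppose that neither $P$ nor $J$ exists. The commutant of $\mathfrak l$ is closed under transposition. Its symmetric elements are scalar, since their spectral projections belong to it. A nonzero skew element would then have a negative scalar square and would yield a $J$. So the commutant consists of scalars. It follows that $\mathfrak l_\C=\mathfrak l\otimes\C$ is irreducible on $\C^n$, because the real and imaginary parts of the Hermitian projection onto an invariant subspace lie in the commutant.

We may assume $B_{12}\in\mathfrak l$. Write $a\wedge b=ab^\top-ba^\top$, so that $[Y,a\wedge b]=Ya\wedge b+a\wedge Yb$ for skew-symmetric $Y$. Put $p=(e_1+\ii e_2)/\sqrt2$ and $W={\rm span}_\C(e_3,\dots,e_n)$. Splitting into eigenspaces of ${\rm ad}\,B_{12}$ gives
\[
\mathfrak l_\C=\mathfrak l_0\oplus(p\wedge Z)\oplus(\bar p\wedge\bar Z),\qquad
\mathfrak l_0\subseteq\C B_{12}\oplus\so(W),
\]
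for a subspace $Z\subseteq W$. The algebra $\mathfrak l_0$ preserves $\C p$, $\C\bar p$, $Z$ and $\bar Z$.

If $z^\top z=0$ for all $z\in Z$, then $z^\top z'=0$ for all $z,z'\in Z$, and $\C\bar p\oplus Z$ is a proper nonzero invariant subspace. Hence some $z\in Z$ has $z^\top z\neq0$. For every $w\in Z$,
\[
\big[p\wedge z,[p\wedge z,\bar p\wedge\bar w]\big]
=p\wedge\big(2(z^\top\bar w)z-(z^\top z)\bar w\big),
\]
so $\bar w\in Z$. Thus $Z=\bar Z$, the space $\C p\oplus\C\bar p\oplus Z$ is invariant, and $Z=W$. Then $\mathfrak l$ contains every $B_{1j}$, and these generate $\so(n)$.
\end{proof}

In particular, $J$ can exist only if the controlled edges form a perfect matching of $C$ and $|S|$ is even. In that case write $i'$ for the partner of $i\in C$. From $J^\top AJ=A$ we get
\begin{equation}\label{partner}
|A_{i'j'}|=|A_{ij}|\qquad(i,j\in C).
\end{equation}

\subsubsection*{A.1 Proof of Part $(i)$}
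Let $|S|\le1$, let $\Gc$ not be a perfect matching, and let the union graph be connected. Then no $J$ exists. A commuting projection $P$ is diagonal by Lemma~\ref{sym}, and $P_{ii}=P_{jj}$ along every edge of the union graph. So $P\in\{0,I\}$, and the pair is SSC.

If $u,v\in S$ are distinct, choose $c\in C$ and $A=\sum_{j\ne c}B_{cj}$. Then $\mathfrak l$ annihilates $e_u-e_v$. If $\Gc$ is the perfect matching $\{1,2\},\{3,4\},\dots$, choose $A=\sum_{j=1}^{n-2}B_{j,j+2}$. Then $\mathfrak l$ commutes with $J=\sum_kB_{2k-1,2k}$. In both cases the union graph is connected and the system is uncontrollable.

\subsubsection*{A.2 Proof of Part $(ii)$}
For $i\in C$, let $N(i)$ be the set of its drift neighbors in $S$. An admissible $A$ is given by independent choices of the blocks $A_C$ and $A_S$ and of the columns $a_i\in\R^S$ of the block $A_{SC}$, where $a_i$ has support $N(i)$. A symmetric or skew matrix $K_C\oplus K_S$ commutes with $A$ exactly when
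\begin{equation}\label{blocks}
[K_C,A_C]=0,\qquad [K_S,A_S]=0,\qquad K_SA_{SC}=A_{SC}K_C .
\end{equation}
We test for the two symmetries of Lemma~\ref{sym} separately.

\emph{Projections.} Call the components of the union graph restricted to $C$ \emph{clusters}. The \emph{type} of a cluster $Q$ is $\{N(i):i\in Q\}$. The block $P_C$ commutes with the controls and with $A_C$ exactly when it is a constant $\pi_Q\in\{0,1\}$ on each cluster $Q$. So some admissible drift has a symmetry $P$ if and only if we can choose an admissible $A_S$, an orthogonal projection $P_S$ commuting with it, and values $\pi_Q$, subject to two conditions:
\begin{itemize}
\item each set in the type of $Q$ is the support of a vector in $\ker(P_S-\pi_QI)$;
\item $P_C\oplus P_S\ne0,I$.
\end{itemize}
On the clusters of one type, all that matters is which of the two values occur. The answer therefore depends only on $\Gd|_S$ and on the number of clusters of each type, truncated at two.

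\emph{Complex structures.} First check that the controlled edges form a perfect matching of $C$ and that $\Gd|_C$ is invariant under $i\mapsto i'$. Both conditions are necessary, the second by \eqref{partner}. If they hold, conjugation by any $J_C=\sum\pm B_{ii'}$ is an involution that fixes each $B_{ii'}$ and sends $B_{ij}$ to $\pm B_{i'j'}$. Hence it fixes some admissible $A_C$. The last equation of \eqref{blocks} reads $J_Sa_i=\pm a_{i'}$. It remains to decide whether there are an admissible $A_S$ and a complex structure $J_S$ commuting with it such that, for each controlled edge, $J_S$ maps some vector with support $N(i)$ to one with support $N(i')$. This depends only on $\Gd|_S$ and on the set of pairs $(N(i),N(i'))$.

The data in both tests are computable in polynomial time. For $|S|\le s$ they give existential sentences over $\R$ whose length is bounded in terms of $s$, and these are decided in bounded time. \qed

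\subsection*{B. Proof of Theorem \ref{hard} and Corollary \ref{linear}}
Let $C_1,\dots,C_g$ be the components of $\Gc$ with at least two nodes. The next lemma parallels the link between linear and quantum controllability in \cite{Burgarth}.

\begin{lemma}\label{pbh}
Suppose that $|C|\ge3$ and that, for each $j<g$, exactly one drift edge joins $C_j$ to $C_{j+1}$. Then \eqref{so} is uncontrollable if and only if $A$ has an eigenvector $x\in\C^n$ that vanishes on $C$.
\end{lemma}

\begin{proof}
If $x$ exists, then $\re x$ and $\im x$ span a proper nonzero $\mathfrak l$-invariant subspace. Conversely, let the system be uncontrollable and apply Lemma~\ref{sym}. A complex structure would force all $|C_j|=2$, hence $g\ge2$, and \eqref{partner} would give a second edge between $C_1$ and $C_2$. So there is a projection $P\ne0,I$. It is constant on each $C_j$, and the joining edges make it constant on $C$. Replacing $P$ by $I-P$ if necessary, its image is a nonzero $A$-invariant subspace of $\R^S$. The complexification of this subspace contains an eigenvector.
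\end{proof}

\subsubsection*{B.1 Segment Systems}
\begin{definition}
For real numbers, $\Gamma(a,b,c;a',b',c')$ is the statement that some $\tau\in(0,1)$ satisfies
\[
(1-\tau)a+\tau b>c\qquad\text{and}\qquad(1-\tau)a'+\tau b'<c'.
\]
A segment system is a finite nonempty list of such constraints, in which each argument is a variable or one of the constants $0,1$. Each constraint has its own $\tau$.
\end{definition}

We use $a>c$ as an abbreviation for the equivalent constraint $\Gamma(a,a,c;0,0,1)$.

\begin{lemma}\label{segment}
Solvability of segment systems is $\exists\R$-hard.
\end{lemma}

\begin{proof}
We reduce from Theorem~\ref{known}$(i)$. Write the lines as $y=p_jx+q_j$ with $p_1<\dots<p_N$. A horizontal translation replaces $q_j$ by $q_j+Kp_j$, so we may also require $q_1<\dots<q_N$. We include both chains of inequalities in the system.

Lines $i$ and $j$ cross at the abscissa $x_{ij}=-(q_j-q_i)/(p_j-p_i)<0$. For $i<j<k$ put
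\[
\rho=\frac{p_j-p_i}{p_k-p_i}\in(0,1),\qquad\rho'=\frac{q_j-q_i}{q_k-q_i}\in(0,1).
\]
Then $x_{ij}=\frac{\rho'}{\rho}x_{ik}$ and $x_{jk}=\frac{1-\rho'}{1-\rho}x_{ik}$. So every strict comparison between two of $x_{ij},x_{ik},x_{jk}$ is equivalent to $\rho<\rho'$ or to $\rho'<\rho$. The prescribed orderings consist of $O(N^3)$ such comparisons. Finally, $\Gamma(p_i,p_k,p_j;q_i,q_k,q_j)$ says that $\rho<\tau<\rho'$ for some $\tau$, that is, $\rho<\rho'$. Exchanging $p$ and $q$ expresses $\rho'<\rho$.
\end{proof}

\subsubsection*{B.2 Construction of the Drift Graph}
Let $\Sigma$ be a segment system with $M$ constraints. Its variables and the symbols $0,1$ are called \emph{labels}. Let $\Gc$ be any graph with
\begin{equation}\label{size}
|S|\ge29M,\qquad|C|\ge17M.
\end{equation}
We build a drift graph $\mathrm G_\Sigma$ in three steps.

\medskip\noindent{\it Step 1.} For each constraint $\Gamma(a,b,c;a',b',c')$, place a \emph{gadget} on unused nodes of $S$. It contains two nodes $h,h'$ joined by three internally disjoint paths:
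\[
\begin{array}{lc@{\ -\ }c@{\ -\ }c@{\ -\ }c@{\ -\ }c@{\ -\ }c@{\ -\ }c}
\text{path 1:}\quad&h&[a]&[0]&k_1&[1]&[a']&h'\\
\text{path 2:}\quad&h&[b]&[0]&k_2&[1]&[b']&h'\\
\text{path 3:}\quad&h&[c]&[1]&k_3&[0]&[c']&h'
\end{array}
\]
Each of the twelve brackets is a separate node, called a \emph{terminal}, and carries the label shown. The five nodes $h,h',k_1,k_2,k_3$ are called \emph{hubs} and carry the label $0$. Attach an unlabeled pendant \emph{leaf} to every terminal. A gadget has $29$ nodes, of which $17$ are labeled. Every terminal is adjacent to a hub.

\medskip\noindent{\it Step 2.} For each label, list all nodes that carry it. In the list for $0$, let the nodes $h,h'$ of each gadget be consecutive. For any two consecutive nodes in a list, take an unused node of $C$, called an \emph{observer}, and join it to both. This uses at most $17M-2$ nodes of $C$.

\medskip\noindent{\it Step 3.} Arrange the remaining nodes of $S$, if any, in a path, and join one end of it to an unused node of $C$. For each $j<g$, add one edge between $C_j$ and $C_{j+1}$.

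\medskip
A gadget node has at most three neighbors in its gadget and at most two observers. Every other node has degree at most four. So $\mathrm G_\Sigma$ has maximum degree at most five. The union graph is connected, and Lemma~\ref{pbh} applies.

\subsubsection*{B.3 From an Uncontrollable Drift to a Solution}
\begin{lemma}\label{sound}
Let $A$ be admissible for $\mathrm G_\Sigma$ and have an eigenvector vanishing on $C$. Then $\Sigma$ has a solution $t$ such that $t(a)-t(c)\ge\kappa(A)^{-2}$ for each of its constraints of the form $a>c$.
\end{lemma}

\begin{proof}
Let $Ax=\ii\lambda x$ with $\lambda\in\R$, $x\ne0$ and $x|_C=0$.

\emph{The support of $x$.} Reading the equations along the path of Step 3, starting at its neighbor in $C$, shows that $x$ vanishes on that path. The equation at an observer $o$ of $u,v$ is
\begin{equation}\label{obs}
A_{ou}x_u+A_{ov}x_v=0.
\end{equation}
So entries of $x$ at nodes with the same label differ by nonzero real factors.

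Suppose that $x$ vanishes at all terminals. Then it vanishes at the hubs, which share the label $0$ with some terminals. The equations at the terminals then show that it vanishes at the leaves, so $x=0$. Hence $x_v\ne0$ for some terminal $v$. The equation at the leaf $\ell$ of any terminal $v$ is $A_{\ell v}x_v=\ii\lambda x_\ell$. It follows that $\lambda\ne0$, and that $x$ vanishes at a leaf whenever it vanishes at its terminal.

Suppose next that $x$ vanishes at the nodes labeled $0$. The equation at $k_1$ shows that it vanishes at the nodes labeled $1$. The equations at the two terminals next to each $k_j$ then show that it vanishes at the other six terminals of each gadget, which we have excluded. So $x$ is nonzero at every node labeled $0$. After conjugating $x$ if necessary and multiplying it by a scalar, we may assume that $\lambda>0$ and that these entries are real.

\emph{The flow.} Put $f_{uv}=A_{uv}\re(\bar x_ux_v)$, so that $f_{uv}=-f_{vu}$. Multiplying the equation at $u$ by $\bar x_u$ gives
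\begin{equation}\label{flow}
\sum_vf_{uv}=0,\qquad\sum_vA_{uv}\im(\bar x_ux_v)=\lambda|x_u|^2.
\end{equation}
The flow $f$ is zero on edges that meet $C$. By the first identity it is also zero on edges to leaves. So in each gadget it has a constant value $\phi_j$ along path $j$, oriented from $h$ to $h'$, and $\phi_1+\phi_2+\phi_3=0$. Each path has an edge whose ends are both labeled $0$, so $\phi_j\ne0$.

For a terminal $v$ and an adjacent hub $u$ we have $A_{uv}x_u\re x_v=\pm\phi_j\ne0$. Therefore $\im x_v/\re x_v$ is defined at every labeled node. By \eqref{obs} it depends only on the label $y$ of $v$. Denote it by $\sigma(y)$, so that $\sigma(0)=0$. At a hub $u$, the second identity of \eqref{flow} becomes
\[
\lambda x_u^2=\sum_vf_{uv}\,\sigma(\text{label of }v),
\]
where $v$ runs over the terminals adjacent to $u$.

\emph{The solution.} At $k_1$ and $k_2$ this identity shows that $\alpha:=\phi_1\sigma(1)$ and $\beta:=\phi_2\sigma(1)$ are positive. In particular $\sigma(1)\neq0$. Put $t(y)=\sigma(y)/\sigma(1)$, so that $t(0)=0$ and $t(1)=1$. At $h$ and $h'$ we obtain
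\begin{align*}
0<\lambda x_h^2&=\alpha\,t(a)+\beta\,t(b)-(\alpha+\beta)\,t(c),\\
0<\lambda x_{h'}^2&=(\alpha+\beta)\,t(c')-\alpha\,t(a')-\beta\,t(b').
\end{align*}
Thus $t$ satisfies the constraint, with $\tau=\beta/(\alpha+\beta)$.

For a constraint $\Gamma(a,a,c;0,0,1)$, the quotient of the two identities is $t(a)-t(c)=x_h^2/x_{h'}^2$. The nodes $h,h'$ have a common observer, so this is at least $\kappa(A)^{-2}$ by \eqref{obs}.
\end{proof}

\subsubsection*{B.4 From a Solution to an Uncontrollable Drift}
\begin{lemma}\label{complete}
If $\Sigma$ is solvable, then some $A$ admissible for $\mathrm G_\Sigma$ has an eigenvector vanishing on $C$.
\end{lemma}

\begin{proof}
Let $t$ be a solution, extended by $t(0)=0$ and $t(1)=1$. Choose $\delta>0$ such that $1+\delta^2t(y)t(y')>0$ for all labels $y,y'$. We define a vector $\xi$ and a real skew-symmetric matrix $W$ on the gadget nodes.

Put $\xi_v=1+\ii\delta\,t(y)$ if $v$ has label $y$, and $\xi_\ell=\ii\xi_v$ if $\ell$ is the leaf of $v$. In each gadget take a $\tau$ that witnesses its constraint, and put $(\phi_1,\phi_2,\phi_3)=(1-\tau,\tau,-1)$. If $v$ follows $u$ on path $j$, set
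\[
W_{uv}=-W_{vu}=\phi_j/\re(\bar\xi_u\xi_v).
\]
The denominator is positive by the choice of $\delta$. For a terminal $v$ with leaf $\ell$, set $W_{v\ell}=-W_{\ell v}=\omega$, where $\omega>0$ is chosen below. All other entries of $W$ are zero.

Consider $\bar\xi_u(W\xi)_u$. The real parts contributed by path edges cancel, since $\phi_j$ is constant along path $j$ and $\phi_1+\phi_2+\phi_3=0$. A leaf edge $\{v,\ell\}$ contributes $\ii\omega|\xi_v|^2$ at both ends. So $\bar\xi_u(W\xi)_u=\ii\mu_u$ with $\mu_u$ real. At the hubs,
\begin{align*}
\mu_{k_j}&=\delta|\phi_j|>0,\\
\mu_h&=\delta\big((1-\tau)t(a)+\tau t(b)-t(c)\big)>0,\\
\mu_{h'}&=\delta\big(t(c')-(1-\tau)t(a')-\tau t(b')\big)>0.
\end{align*}
Every other gadget node lies on a leaf edge. Hence all $\mu_u$ are positive once $\omega$ is large. With $d_u=\mu_u/|\xi_u|^2>0$ we then have $(W\xi)_u=\ii d_u\xi_u$.

On the gadget nodes define
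\[
A_{uv}=W_{uv}/\sqrt{d_ud_v},\qquad x_u=\sqrt{d_u}\,\xi_u,
\]
and put $x=0$ elsewhere. For an observer $o$ of $u,v$, set $A_{ou}=1/\sqrt{d_u}$ and $A_{ov}=-1/\sqrt{d_v}$. Give the edges of Step 3 arbitrary nonzero weights, and extend $A$ by skew-symmetry. Then $A$ is admissible. We have $(Ax)_u=\ii x_u$ at gadget nodes, $(Ax)_o=\xi_u-\xi_v=0$ at observers, and $(Ax)_w=0$ at all other nodes $w$. Thus $Ax=\ii x$.
\end{proof}

\subsubsection*{B.5 Completion of the Proofs}
By Lemmas \ref{pbh}, \ref{sound} and \ref{complete}, whenever \eqref{size} holds,
\begin{equation}\label{equiv}
(\mathrm G_\Sigma,\Gc)\text{ is SSC}\quad\Longleftrightarrow\quad\Sigma\text{ has no solution}.
\end{equation}
Taking $\Gc=\mathrm H_{29M}$ and using Lemma~\ref{segment} proves the hardness in Theorem~\ref{hard}.

For membership, recall that $\mathfrak l$ is the smallest subspace that contains the generators and is invariant under their adjoint maps. So $\mathfrak l\ne\mathfrak g$ if and only if there is a linear map $\Pi$ of $\mathfrak g$ with
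\begin{equation}\label{member}
\Pi^2=\Pi\neq I,\qquad\Pi Y=Y,\qquad(I-\Pi)({\rm ad}\,Y)\Pi=0\qquad(Y=A,Y_1,\dots,Y_m).
\end{equation}
Together with admissibility of $A$, this is an existential sentence of polynomial length in the entries of $A$ and $\Pi$. Theorem~\ref{hard} follows.

We also justify the last sentence of Remark 1. By repeating a constraint we may assume $M\ge2$. The eigenvector in Lemma~\ref{sound} restricts to an eigenvector of every gadget block, with one common nonzero eigenvalue. Rescale the weights of the first gadget so that it shares no nonzero eigenvalue with the second. The resulting drift is controllable by Lemma~\ref{pbh}.

Finally, since $A^\top=-A$, the Popov--Belevitch--Hautus test says that the linear system of Corollary~\ref{linear} is uncontrollable exactly when an eigenvector of $A$ vanishes on $C$. This is an existential condition, which gives membership in $\forall\R$. Lemmas \ref{segment}, \ref{sound} and \ref{complete} give hardness. \qed

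\subsection*{C. Proof of Theorem \ref{spread} and Corollary \ref{tight}}
\subsubsection*{C.1 Proof of Theorem \ref{spread}}
We use repeated squaring, as Goodman, Pollack and Sturmfels did for point configurations \cite{GPS}. Take variables $y_0,\dots,y_r,z_1,\dots,z_r$, and let $z_0$ be another name for $y_0$. Let $\Sigma$ consist of $y_r>0$, $1>z_r$ and
\[
\Gamma(0,y_j,y_{j+1};0,1,y_j),\qquad\Gamma(0,1,z_j;z_j,1,z_{j+1})\qquad(0\le j<r).
\]
It has $M=2r+2$ constraints, so \eqref{size} holds. The first displayed constraint says that $\tau<y_j$ and $y_{j+1}<\tau y_j$ for some $\tau\in(0,1)$. The second says that $1-\tau<1-z_j$ and $1-z_{j+1}<(1-\tau)(1-z_j)$ for some $\tau\in(0,1)$.

The system has the solution $y_0=\frac12$, $y_{j+1}=\frac12y_j^2$, $z_j=1-y_j$, with witnesses $\tau=\frac34y_j$ and $\tau=1-\frac34y_j$ respectively. By \eqref{equiv}, the pair $(\mathrm G_\Sigma,\Gc)$ is not SSC.

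In every solution, all $y_j$ and all $1-z_j$ are positive, and
\[
y_{j+1}<y_j^2,\qquad 1-z_{j+1}<(1-z_j)^2 .
\]
One of $y_0$ and $1-z_0$ is at most $\frac12$, so $\min(y_r,1-z_r)<2^{-2^r}$. If $A$ is an uncontrollable admissible drift, Lemmas \ref{pbh} and \ref{sound} give a solution with $\min(y_r,1-z_r)\ge\kappa(A)^{-2}$. Hence $\kappa(A)>2^{2^{r-1}}$. \qed

\subsubsection*{C.2 Proof of Corollary \ref{tight}}
Lemma~\ref{pbh} applies with $g=1$. Take as unknowns the $O(n)$ drift weights $a_e$, their reciprocals $b_e$, a real $\lambda$, and the real and imaginary parts of a vector $x$ supported on $S$. The pair is not SSC exactly when the quadratic equations
\[
a_eb_e=1,\qquad Ax=\ii\lambda x,\qquad\|x\|^2=1
\]
have a solution. Summing squares turns them into one real quartic equation in $O(n)$ variables with $O(\log n)$-bit coefficients. Theorem~\ref{known}$(iii)$ gives both upper bounds, because $\kappa(A)$ is the largest product $|a_eb_{e'}|$. The lower bound in $(i)$ is Theorem~\ref{spread} with $r=\lfloor n/92\rfloor-1$.

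For the lower bound in $(ii)$, note that $\Gamma(a,b,c;0,0,1)$ means $\max(a,b)>c$, and $\Gamma(1,1,0;a,b,c)$ means $\min(a,b)<c$. Given a 3-CNF formula, take a real variable $t_\ell$ for each literal $\ell$, and require $\min(t_\ell,t_{\neg\ell})<0$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, take a new variable $w$ and require $\max(t_{\ell_1},w)>0$ and $\max(t_{\ell_2},t_{\ell_3})>w$. Such a $w$ exists exactly when some $t_{\ell_j}$ is positive. So the system is solvable if and only if the formula is satisfiable.

The number $M$ of constraints is linear in the number of clauses, and \eqref{equiv} applies with $n=46M$. A $2^{o(n)}$ algorithm would therefore solve 3-SAT in time subexponential in the number of clauses. By \cite{IPZ}, this contradicts the exponential time hypothesis. \qed

\subsection*{D. Proof of Theorem \ref{matroid}}
In this part $S$ denotes the ground set of $\mathcal M$. We use the classical description of representability by orthogonality of circuits and cocircuits.

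\begin{lemma}\label{orth}
$\mathcal M$ is representable over $F$ if and only if there are vectors $p_D\in F^S$ with support $D$, one for each cocircuit $D$, and $q_Z\in F^S$ with support $Z$, one for each circuit $Z$, such that $q_Z^\top p_D=0$ for all $Z$ and $D$.
\end{lemma}

\begin{proof}
Given a representation $(v_s)_{s\in S}$ in $F^3$, let $q_Z$ be a linear relation on $Z$. Let $p_D=(\psi(v_s))_s$, where $\psi$ is a functional whose kernel is spanned by the $v_s$ with $s\notin D$. These vectors have the required properties.

Conversely, put $v_s=((p_D)_s)_D$. The relations $q_Z$ make every circuit dependent. For a basis $T$ and $s\in T$, the complement of the closure of $T\setminus\{s\}$ is a cocircuit that meets $T$ only in $s$. So the $v_s$ with $s\in T$ are independent.
\end{proof}

\subsubsection*{D.1 Construction of the Digraphs}
Let $L$ consist of a node $l_D$ for each cocircuit and a node $l_s$ for each $s\in S$. Let $R$ consist of a node $r_Z$ for each circuit and a node $r_s$ for each $s\in S$. Then $|L|,|R|\ge3$. In rank three there are $O(|S|^2)$ cocircuits and $O(|S|^4)$ circuits, and they can be listed in polynomial time. On $\mathrm V=L\sqcup S\sqcup R$, the drift arcs are
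\[
(s,l_D)\ \text{ for }s\in D,\qquad(r_Z,s)\ \text{ for }s\in Z,\qquad(l_s,s),\ (s,r_s)\ \text{ for }s\in S.
\]
For type (a), $\Dc$ consists of a directed cycle through $L$ and one through $R$. For type (b), add all the arcs $(l_s,s)$ and $(s,r_s)$ to $\Dc$. Over $\GL^+(n)$, also add a controlled self-loop at a node of $L$. Some element lies in both a circuit and a cocircuit, so the union digraph is strongly connected.

For an admissible $A$, let $A^\circ$ be its off-diagonal part. Let $p_D$ be column $l_D$ of $A^\circ$, and let $q_Z^\top$ be row $r_Z$. These vectors have supports $D$ and $Z$.

\subsubsection*{D.2 Proof of the Equivalences}
$(i)\Rightarrow(ii)$. Take $p_D,q_Z$ from Lemma~\ref{orth}, give the other drift arcs weight $1$, and let the diagonal be zero. Put $U=\R^L\oplus{\rm span}\{p_D\}$. Then $A\R^L\subseteq U$, and $Ap_D\in\R^L$ because all $q_Z^\top p_D$ vanish. Every controlled term $E_{ij}$ has $i\in L$ or $j\in R$, so it maps $U$ into $\R^L$. Thus $U$ is a proper nonzero $\mathfrak l$-invariant subspace, and the system is not accessible.

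$(ii)\Rightarrow(iii)$. A controllable system is accessible.

$(iii)\Rightarrow(i)$. By Lemma~\ref{orth}, it suffices to show that the system is controllable whenever some $q_Z^\top p_D\ne0$. We use Theorem~\ref{basic}$(ii)$. We also use the fact that the matrices $E_{ij}$ of the arcs of a strongly connected simple digraph generate all traceless matrices on its node set \cite[Lemma 9]{Wang}. In particular, $\mathfrak e$ contains $E_{ij}$ for distinct $i,j$ both in $L$ or both in $R$.

Let $i,j,k$ be distinct nodes, all in $L$ or all in $R$. No drift arc joins two of them. Hence
\[
e^{tE_{ij}}Ae^{-tE_{ij}}=A+t[E_{ij},A]\in{\rm LS}\qquad(t\in\R).
\]
Dividing by $|t|$ and letting $t\to\pm\infty$ gives $[E_{ij},A]\in\mathfrak e$. Furthermore,
\[
[E_{ki},[E_{ij},A]]=E_{kj}A-A_{ii}E_{kj},\qquad
[[E_{ij},A],E_{jk}]=A_{jj}E_{ik}-AE_{ik}.
\]
So $E_{kj}A^\circ$ and $A^\circ E_{ik}$ belong to $\mathfrak e$.

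Taking $j=l_s$, and then $i=r_s$, shows that for each $s\in S$ the algebra $\mathfrak e$ contains $E_{ls}$ for some $l\in L$ and $E_{sr}$ for some $r\in R$. Taking $j=r_Z$, and then $i=l_D$, shows that it contains $e_rq_Z^\top$ and $p_De_l^\top$ for some $r\in R$ and $l\in L$. It therefore contains
\[
[e_rq_Z^\top,\,p_De_l^\top]=(q_Z^\top p_D)E_{rl}\neq0.
\]
The arcs $(i,j)$ with $i\ne j$ and $E_{ij}\in\mathfrak e$ now form a strongly connected digraph on $\mathrm V$, so $\mathfrak{sl}(n)\subseteq\mathfrak e$. Over $\GL^+(n)$ the controlled self-loop gives $\mathfrak e=\mathfrak{gl}(n)$. In both cases the system is controllable.

Hardness follows from Theorem~\ref{known}$(ii)$ with $F=\R$. A matroid consisting only of loops and coloops is representable, and in the reduction it can be replaced by the uniform matroid $U_{3,4}$. Membership of the SSA problem in $\forall\R$ follows from \eqref{member}. \qed

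\end{document}
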